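# Tight Rates for Non-Smooth, Hölder-Smooth, and Robust Up-Concave Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many first-order queries are needed to approximately maximize a monotone up-concave function whose gradient has Hölder exponent $\sigma\in[0,1]$. In any norm equipped with a mirror map, an accelerated continuous greedy method reaches $(1-1/e)\mathrm{OPT}-\epsilon$ in expectation with $O(\epsilon^{-2/(1+3\sigma)})$ queries. For non-smooth functions that are Lipschitz in $\ell_p$, the complexity of this guarantee is $\tilde\Theta(\epsilon^{-\max\{p,\,2p/(2p-1)\}})$. This beats the usual $\epsilon^{-2}$ for every $1<p<2$, and equals $\tilde\Theta(\epsilon^{-3/2})$ at $p=3/2$. For every fixed ratio below $1-1/e$, including $1/2$, we determine the exponent for all $1\le p<\infty$ and all $\sigma$. The lower bounds hold for randomized algorithms and for robust DR-submodular objectives.

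## 1. Introduction.

Continuous DR-submodular functions model diminishing returns in budget allocation, influence maximization and relaxations of set selection problems. When the objective is uncertain, it is natural to maximize the minimum of a family of such functions. The minimum is usually neither differentiable nor DR-submodular. It remains *up-concave*, that is, concave along nonnegative directions.

Lee, Ho-Nguyen and Lee [1] proved two guarantees for monotone up-concave objectives with Hölder exponent $\sigma$. For $\sigma>0$, continuous greedy reaches $(1-1/e)\mathrm{OPT}-\epsilon$ in $O(\epsilon^{-1/\sigma})$ iterations. For $\sigma\ge0$, mirror-prox reaches $\mathrm{OPT}/2-\epsilon$ in $O(\epsilon^{-2/(1+\sigma)})$ iterations. Later work obtained the ratio $1-1/e$ with $O(\epsilon^{-2})$ gradients and no smoothness bound [2, 3].

Since $\epsilon^{-2}$ is also the complexity of non-smooth convex optimization in $\ell_p$ for $1\le p\le2$, one might expect it to be optimal here. We show that it is optimal only at the two endpoints of this range.

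**Our contributions.** We give three algorithms and one family of hard instances.

- Under the hypotheses of the mirror-prox theorem of [1], we raise the ratio from $1/2$ to $1-1/e$ and lower the exponent from $2/(1+\sigma)$ to $2/(1+3\sigma)$. The method is nearly optimal for every $\sigma$ in $\ell_1$ and, with a uniformly convex mirror map, in $\ell_p$ for $p\ge2$.
- For non-smooth objectives in $\ell_p$ with $1<p<2$, we attain the ratio $1-1/e$ with $\tilde O(\epsilon^{-\max\{p,\,2p/(2p-1)\}})$ queries, independently of the dimension.
- For any fixed ratio below $1-1/e$ and $1\le p\le2$, a deterministic method uses $\tilde O(\epsilon^{-1/(\sigma+(1+\sigma)/p)})$ queries. In $\ell_1$, the cost of the ratio $1/2$ falls from $\epsilon^{-2}$ to $\epsilon^{-1}$ for $\sigma=0$, and from $\epsilon^{-1}$ to $\epsilon^{-1/3}$ for $\sigma=1$.
- We prove lower bounds that match these rates up to logarithms. For $p<3/2$, the optimal exponent jumps when the ratio reaches $1-1/e$.

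One case is not settled. For the ratio exactly $1-1/e$, with $1<p<2$ and $\sigma>0$, our upper bound improves on [1] but does not match our lower bound.

## 2. Related work.

Continuous greedy is due to Calinescu, Chekuri, Pál and Vondrák [4], and Bian et al. [5] adapted it to continuous DR-submodular functions. Building on the non-oblivious search of Filmus and Ward [6], Zhang et al. [7] reached $1-1/e$ by gradient ascent with gradients sampled along a ray. Pedramfar and Aggarwal [2, 3] extended this to differentiable up-concave functions and beyond, with complexity $O(\epsilon^{-2})$. Lian et al. [8] treated non-smooth up-concave functions from function values. Thus the ratio $1-1/e$ is not new in itself, and our results concern its cost. Section 5 uses the sampling rule of [7], together with a discount factor resembling that of measured continuous greedy [9].

For Hölder-smooth convex optimization in $\ell_p$, the optimal error after $T$ queries is $T^{-\sigma-(1+\sigma)/\max\{p,2\}}$ up to logarithms [10, 11]. Section 4 carries this rate over to up-concave functions. Its Poisson clock is borrowed from the continuized acceleration of Even et al. [12]. Ganz Rozenman et al. [13] use a Poisson process for discrete submodular maximization. Section 6 builds on level methods [14]. Bounds on the movement of level iterates have recently given faster convex rates when the domain and the smoothness use different norms [15, 16]. Here the norms agree, and the gain comes from monotonicity and the multiplicative guarantee.

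Our hard instances combine two known devices: a smoothed chain of hidden pieces with increasing offsets [11, 17], and the symmetry gap [18]. We put a symmetry gap inside every piece of the chain, which makes the two losses add.

Like continuous greedy, our methods query points of $\operatorname{conv}(\mathcal X\cup\{0\})$, whereas mirror-prox stays in the feasible set $\mathcal X$. Like mirror-prox, they solve convex proximal subproblems, whereas continuous greedy needs only linear optimization. We count queries to the objective.

## 3. Problem setting.

Let $\Omega\subseteq\mathbb R^d_+$ be a product of intervals, each equal to $[0,\infty)$ or to $[0,b_i]$ with $b_i>0$. Let $\mathcal X\subseteq\Omega$ be nonempty, compact and convex, and let $F:\Omega\to\mathbb R_+$ be monotone and up-concave. The problem is
$$\mathrm{OPT}=\max_{x\in\mathcal X}F(x).$$
We write $x^*$ for a maximizer, $\alpha_*=1-1/e$, and $q$ for the exponent conjugate to $p$. Inequalities, products and positive parts of vectors are entrywise.

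### 3.1. Motivation: robust DR-submodular maximization.

A differentiable $f$ is DR-submodular if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$. A *robust DR-submodular* objective has the form $F(x)=\min_\zeta f(x,\zeta)$, where each $f(\cdot,\zeta)$ is nonnegative, monotone and DR-submodular. Let $g(x)$ be the gradient of a member attaining the minimum at $x$. As observed in [1],
$$F(y)\le F(x)+g(x)^\top(y-x)\qquad\text{whenever } y\ge x\text{ or }y\le x.\tag{1}$$
A vector with this property is called an *up-super-gradient*.

### 3.2. Definitions and structural assumptions.

A query at $x\in\Omega$ returns $F(x)$ and $g(x)$, where $g:\Omega\to\mathbb R_+^d$ is a Borel map satisfying (1). Away from the upper faces of $\Omega$, monotonicity already forces $g\ge0$.

**Definition 1.** An instance is *Hölder-smooth* for a norm $\|\cdot\|$ and $h(r)=\sum_j\beta_jr^{\sigma_j}$, a finite sum with $\beta_j>0$ and $\sigma_j\in[0,1]$, if
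$$\|g(x)-g(y)\|_*\le h(\|x-y\|)\qquad(x,y\in\Omega).$$
Here $0^0=1$. The class $\mathcal F(p,\sigma,\beta,R)$ consists of the instances that satisfy this in $\ell_p$ with $h(r)=\beta r^\sigma$ and have $\|x\|_p\le R$ on $\mathcal X$. For $\sigma=0$, the class also requires the Lipschitz bound $\|g(x)\|_q\le\beta$.

**Definition 2.** A possibly random $\hat x\in\mathcal X$ is an *$(\alpha,\epsilon)$-approximate solution* if $\mathbb EF(\hat x)\ge\alpha\,\mathrm{OPT}-\epsilon$.

The following facts are proved in Appendix A.

**Lemma 1.** *For a Hölder-smooth instance, $F$ is locally Lipschitz, and the following hold for $x,y\in\Omega$.*

*(a) $\mathrm{OPT}\le F(x)+g(x)^\top(x^*-x)_+\le F(x)+g(x)^\top x^*$.*

*(b) For $v\ge0$, the derivative of $t\mapsto F(x+tv)$ is $g(x+tv)^\top v$ almost everywhere.*

*(c) $F(y)\ge F(x)+g(x)^\top(y-x)-\|y-x\|\,h(\|y-x\|)$.*

*(d) Let $x^\circ$ maximize $g(0)^\top x$ over $\mathcal X$, and suppose $\|x\|\le R$ on $\mathcal X$. Then $F(x^\circ)\ge\alpha_*\mathrm{OPT}$ or $\mathrm{OPT}\le eRh(R)$.*

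For a differentiable convex $\Phi$, let $V_v(u)=\Phi(u)-\Phi(v)-\nabla\Phi(v)^\top(u-v)$. If $v'$ maximizes $a^\top u-\lambda V_v(u)$ over a convex set $C$, first-order optimality gives the standard three-point inequality
$$a^\top(u-v')\le\lambda\big(V_v(u)-V_{v'}(u)-V_v(v')\big)\qquad(u\in C).\tag{2}$$
The point $v$ need not lie in $C$. We also use the fact that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ for $1<p\le2$ [19].

### 3.3. Main result.

**Theorem 1.** *Fix $p\in[1,\infty)$, $\sigma\in[0,1]$ and $\alpha\in(0,\alpha_*]$. Define*
$$\hat p=\max\Big\{p,\frac{2p}{2p-1}\Big\},\qquad \nu=\begin{cases}p,&\alpha<\alpha_*,\\ \hat p,&\alpha=\alpha_*.\end{cases}$$
*Exclude the case in which $\alpha=\alpha_*$, $1<p<2$ and $\sigma>0$ all hold. Then the randomized query complexity of $(\alpha,\epsilon)$-approximation on $\mathcal F(p,\sigma,\beta,R)$ is*
$$\tilde\Theta\Big(\big(\beta R^{1+\sigma}/\epsilon\big)^{\frac1{\sigma+(1+\sigma)/\nu}}\Big).$$
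*The lower bound holds for robust DR-submodular objectives in dimension polynomial in $\beta R^{1+\sigma}/\epsilon$. In the excluded case it remains valid, and the upper bound has exponent $2/(1+3\sigma)$.*

The hidden factors depend on $p,\sigma,\alpha$ and are polylogarithmic in $\beta R^{1+\sigma}/\epsilon$. For $p=1$ only, the upper bounds also contain powers of $\log d$.

## 4. Accelerated continuous greedy method.

Let $\Phi$ be differentiable and convex on $\mathbb R^d$, and fix a center $c$. Suppose that for some $\mu\ge2$ and $D>0$,
$$V_v(u)\ge\|u-v\|^\mu/\mu,\qquad V_c(u)\le D^\mu,\qquad\|u\|\le D\qquad(u,v\in\mathcal X).\tag{3}$$
The mirror maps of [1] correspond to $\mu=2$. For an integer $T\ge1$, put
$$\eta=1/T,\qquad\Delta=DT^{-1/\mu}h(DT^{-1-1/\mu}),\qquad\lambda=\mu\Delta/D^\mu,$$
and let $\operatorname{Prox}_v(a)=\arg\max_{u\in\mathcal X}\{a^\top u-\lambda V_v(u)\}$.

> **Algorithm 1.**
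> 1. Set $v\leftarrow\operatorname{Prox}_c(\eta e^{\eta-1}g(0))$ and $x\leftarrow\eta v$.
> 2. Let time $t$ run from $\eta$ to $1$, with $dx/dt=v$. At each of the first $3T$ arrivals of a Poisson process of rate $T$, set
> $$v'\leftarrow\operatorname{Prox}_v(\eta e^{t-1}g(x)),\qquad x\leftarrow x+\eta(v'-v),\qquad v\leftarrow v'.$$
> 3. Return the better of $x$ and $x^\circ$.

At all times $x(t)=\eta v(t)+\int_\eta^tv(s)\,ds\in t\mathcal X$, so the output is feasible. Smoothness is needed only for the small corrections $\eta(v'-v)$. The random query times avoid a discretization loss of order $\mathrm{OPT}/T$.

**Lemma 2.** *If step 2 acts at every arrival, then $\mathbb EF(x(1))\ge\alpha_*\mathrm{OPT}-(\mu+2)\Delta$.*

*Proof.* Let $r_0=DT^{-1-1/\mu}$, so that $r_0h(r_0)=\Delta/T$. Since every $\sigma_j\le1$,
$$rh(r)\le\max\{1,(r/r_0)^2\}\,\Delta/T.\tag{4}$$
Consider the potential
$$P(t)=e^{t-1}(F(x)-\mathrm{OPT})-\lambda V_v(x^*).$$
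Between arrivals, Lemma 1(b) shows that its derivative is almost everywhere $e^{t-1}(F(x)-\mathrm{OPT}+g(x)^\top v)$.

At an arrival, put $r=\eta\|v'-v\|$. By (3) and (4),
$$rh(r)\le\big(1+(r/r_0)^\mu\big)\Delta/T\le\Delta/T+\lambda V_v(v').$$
Let $g$ be the queried vector. By Lemma 1(c) and (2), the jump of $P$ is at least
$$\eta e^{t-1}g^\top(v'-v)-rh(r)+\eta e^{t-1}g^\top(x^*-v')+\lambda V_v(v')\ \ge\ \frac{e^{t-1}g^\top(x^*-v)-\Delta}{T}.$$
The last expression is bounded and is determined by the state just before the arrival. By the compensation formula for Poisson processes, its expected sum over arrivals is $T$ times its expected time integral. Hence
$$\mathbb EP(1)-P(\eta)\ge\mathbb E\int_\eta^1\Big[e^{t-1}\big(F(x)+g(x)^\top x^*-\mathrm{OPT}\big)-\Delta\Big]dt\ge-\Delta,$$
where the second inequality is Lemma 1(a).

For the initial step, (4) gives $\eta Dh(\eta D)\le\Delta$. Lemma 1(a) and $F(0)\ge0$ give $F(0)+\eta g(0)^\top x^*\ge\eta\,\mathrm{OPT}$. Using Lemma 1(c) and (2) once more,
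$$P(\eta)\ge e^{\eta-1}\big(F(0)+\eta g(0)^\top x^*-\mathrm{OPT}\big)-\Delta-\lambda D^\mu\ge-\mathrm{OPT}/e-(\mu+1)\Delta,$$
because $(1-\eta)e^\eta\le1$. Finally, $P(1)\le F(x(1))-\mathrm{OPT}$. ∎

**Theorem 2.** *For a Hölder-smooth instance satisfying (3), Algorithm 1 makes at most $3T+3$ queries, and its output satisfies*
$$\mathbb EF(\hat x)\ge\alpha_*\mathrm{OPT}-(\mu+4)\sum_j\frac{\beta_jD^{1+\sigma_j}}{T^{\sigma_j+(1+\sigma_j)/\mu}}.$$

*Proof.* The sum equals $\Delta$. By Lemma 1(d) and (4), we may assume $\mathrm{OPT}\le eDh(D)\le eT^2\Delta$. The probability of more than $3T$ arrivals is at most $e^{(e-1)T-3T}\le e^{-T}$. Ignoring later arrivals therefore lowers the expectation in Lemma 2 by at most $e^{1-T}T^2\Delta\le2\Delta$. ∎

**Corollary 1.** *With a strongly convex mirror map and $\sigma=\min_j\sigma_j$, an $(\alpha_*,\epsilon)$-approximate solution takes $O(\epsilon^{-2/(1+3\sigma)})$ queries. On $\mathcal F(p,\sigma,\beta,R)$ with $1<p<\infty$, the error in Theorem 2 is $O_p(\beta R^{1+\sigma}T^{-\sigma-(1+\sigma)/\max\{p,2\}})$.*

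*Proof.* The first claim is the case $\mu=2$. For the second, take $c=0$. If $p\le2$, use $\Phi=\|\cdot\|_p^2/(2(p-1))$, $\mu=2$ and $D=R/\sqrt{p-1}$. If $p\ge2$, use $\Phi=\|\cdot\|_p^p/p$, $\mu=p$ and $D=R$. In this case (3) follows by integrating $|a^{p-1}-b^{p-1}|\ge|a-b|^{p-1}$ for $a,b\ge0$. ∎

## 5. Lifted mirror ascent method.

We now treat non-smooth objectives. Let $1<p\le2$ and $\|g(x)\|_q\le L$, and rescale so that $R=1$.

The second inequality of Lemma 1(a) discards the overlap $g(x)^\top\min\{x,x^*\}$. We will use this overlap to pay for small movements of the iterates. To measure it without knowing $x^*$, we cut each coordinate into layers.

Let $J=\lceil\log_2d\rceil$, $\ell_0=2^{-J}$, and $\ell_j=2^{j-1-J}$ for $1\le j\le J$. These lengths sum to $1$ and satisfy $\ell_0+\dots+\ell_j\le2\ell_j$. For an array $\pi=(\pi_{ij})$ with $i\in[d]$ and $0\le j\le J$, define
$$(A\pi)_i=\sum_j\ell_j\pi_{ij},\qquad W(\pi)=\sum_{i,j}\ell_j^p\pi_{ij},$$
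$$\mathcal Z=\{\pi:\ 0\le\pi\le1,\ A\pi\in\mathcal X,\ W(\pi)\le2\}.$$

Filling the layers in increasing order gives an array $\pi^*$ with $A\pi^*=x^*$. If $j\ge1$ and $\pi^*_{ij}>0$, then $\ell_j\le x_i^*$. Hence $W(\pi^*)\le d\ell_0^p+\|x^*\|_p^p\le2$, and $\pi^*\in\mathcal Z$.

For $T\ge2$, set
$$\theta=T^{-q},\qquad N=2+q\log_2T,\qquad\lambda=LNT^{1-1/\hat p}.$$
In this section $V$ is the Bregman divergence of $\Phi(\pi)=W\big((\pi+\theta)\ln(\pi+\theta)\big)$.

> **Algorithm 2.** Set $\pi^0=0$. For $t=1,\dots,T$:
> 1. Draw $z_t\in[0,1]$ with density $e^{z-1}/\alpha_*$, and query $g_t=g(z_tA\pi^{t-1})$.
> 2. Let $\pi^t$ maximize $g_t^\top A\big((1-z_t\pi^{t-1})\pi\big)-\lambda V_{\pi^{t-1}}(\pi)$ over $\pi\in\mathcal Z$.
>
> Return $A\pi^t$ for a uniformly random $t\in[T]$.

Step 2 is a concave maximization in $d(J+1)$ variables. Strong convexity would bound a step by $V^{1/2}$. The next lemma bounds the part of a step not covered by the overlap using the larger exponent $1/\hat p$.

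**Lemma 3.** *Let $0\le\pi\le1$, $\pi'\in\mathcal Z$, $z\in(0,1]$ and $\xi=(\pi'-\pi-z\pi\pi')_+$. Then*
$$\|A\xi\|_p\le12Nz^{-1/3}V_\pi(\pi')^{1/\hat p}+8/T.$$

*Proof.* Write $V=V_\pi(\pi')$. Split $\xi=\xi^\flat+\xi^\sharp$ into its entries below $\theta$ and its entries at least $\theta$.

*Small entries.* For $c_j\in[0,1]$, telescoping the $p$th powers of the partial sums gives
$$\Big(\sum_j\ell_jc_j\Big)^p\le\sum_jp(2\ell_j)^{p-1}\ell_jc_j\le4\sum_j\ell_j^pc_j.$$
Apply this to each row of $\xi^\flat/\theta$. Since $\xi^\flat\le\pi'$,
$$\|A\xi^\flat\|_p^p\le4\theta^{p-1}W(\xi^\flat)\le8T^{-p}.$$

*Large entries.* Fix a nonzero row $i$ of $\xi^\sharp$, and let $j^*$ be its last nonzero position. The layers with $\ell_j\le\theta\ell_{j^*}$ have total length at most $2\theta\ell_{j^*}\le2\ell_{j^*}\xi^\sharp_{ij^*}$. At most $N$ other layers have $j\le j^*$. Thus $(A\xi^\sharp)_i\le2N\max_j\ell_j\xi^\sharp_{ij}$.

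Let $\delta$ equal $\pi'-\pi$ on the support of $\xi^\sharp$ and zero elsewhere. Then $\xi^\sharp\le\delta\le1$, so
$$\|A\xi^\sharp\|_p\le2N\,W(\delta^p)^{1/p}.\tag{5}$$
On this support $\pi'\ge\theta$, so the second derivative $1/(s+\theta)$ is at least $1/(2\pi')$ for $s\in[\pi,\pi']$. Therefore $W(\delta^2/\pi')\le4V$, with $0/0=0$. Also, on the support,
$$\delta>z\pi\pi'=z(\pi')^2-z\delta\pi',$$
which gives $\pi'\le\sqrt{2\delta/z}$. It follows that
$$W(\delta^{3/2})\le\sqrt{2/z}\;W(\delta^2/\pi')\le6z^{-1/2}V.$$
By Cauchy–Schwarz, we also have $W(\delta)\le\sqrt{W(\delta^2/\pi')W(\pi')}\le3\sqrt V$.

If $p\ge3/2$, then $W(\delta^p)\le6z^{-1/2}V$. If $p<3/2$, Hölder's inequality gives
$$W(\delta^p)\le W(\delta)^{3-2p}\,W(\delta^{3/2})^{2p-2}\le6z^{-(p-1)}V^{p-1/2}.$$
In both cases $W(\delta^p)^{1/p}\le6z^{-1/3}V^{1/\hat p}$. Substituting in (5) finishes the proof. ∎

**Theorem 3.** *Let $1<p\le2$, $\|g(x)\|_q\le L$ on $\Omega$, and $\|x\|_p\le R$ on $\mathcal X$. Algorithm 2 makes $T$ queries, and*
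$$\mathbb EF(\hat x)\ge\alpha_*\mathrm{OPT}-4000\,(2+q\log_2T)^2\,\frac{LR}{T^{1/\hat p}}.$$

*Proof.* Take $R=1$. Write $v^t=A\pi^t$, $V_t=V_{\pi^{t-1}}(\pi^t)$ and $\xi^t=(\pi^t-\pi^{t-1}-z_t\pi^{t-1}\pi^t)_+$.

The vector $A((1-z_t\pi^{t-1})\pi^*)$ is nonnegative. Since $\pi^*\le1$, it is also at least $x^*-z_tv^{t-1}$. It therefore dominates $(x^*-z_tv^{t-1})_+$. By Lemma 1(a), (2) and $g_t\ge0$,
$$\begin{aligned}\mathrm{OPT}&\le F(z_tv^{t-1})+g_t^\top A\big((1-z_t\pi^{t-1})\pi^*\big)\\&\le\big[F(z_tv^{t-1})+g_t^\top v^{t-1}\big]+\big[L\|A\xi^t\|_p-\lambda V_t\big]+\lambda\big[V_{\pi^{t-1}}(\pi^*)-V_{\pi^t}(\pi^*)\big].\end{aligned}$$

By Lemma 1(b), the first bracket has conditional expectation
$$\frac1{\alpha_*}\int_0^1\frac{d}{dz}\big(e^{z-1}F(zv^{t-1})\big)\,dz\le\frac{F(v^{t-1})}{\alpha_*}.$$

The second bracket is always at most $L$, because $0\le A\xi^t\le v^t$. Let $r\le3$ be the exponent conjugate to $\hat p$. Young's inequality gives
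$$12LNz_t^{-1/3}V_t^{1/\hat p}=\lambda\big(12z_t^{-1/3}T^{-1/r}\big)V_t^{1/\hat p}\le\lambda V_t+\frac{12^3\lambda}{z_tT}.$$
Use the bound $L$ when $z_t<1/T$, and Lemma 3 otherwise. The density of $z_t$ is at most $2$, so the second bracket has expectation at most $(10L+2\cdot12^3\lambda\ln T)/T$.

The third brackets telescope to at most $V_0(\pi^*)\le W(\pi^*)\ln(1+1/\theta)\le2N$. Since $F(v^0)=F(0)\le F(v^T)$, averaging over $t$ yields
$$\mathrm{OPT}\le\frac{\mathbb EF(\hat x)}{\alpha_*}+\frac{10L}T+LNT^{-1/\hat p}\big(2N+2\cdot12^3\ln T\big).$$
The claim follows from $\ln T\le N$. ∎

**Corollary 2.** *For $1<p<2$, a robust DR-submodular problem whose members have gradients bounded by $L$ in $\ell_q$ admits an $(\alpha_*,\epsilon)$-approximate solution after $\tilde O((LR/\epsilon)^{\hat p})$ queries. Here $3/2\le\hat p<2$.*

## 6. Damped level method.

If we give up a constant fraction of the ratio, we can ignore every coordinate whose relative change is small. This gives the optimal rate for all $\sigma$.

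Consider $\mathcal F(p,\sigma,\beta,R)$ with $1<p\le2$. Put $B=\beta R^{1+\sigma}$, and let $V$ be the Bregman divergence of $\|\cdot\|_p^p/p$. Fix $\tau\in(0,1/5]$ and an integer $T\ge1/\tau$.

> **Algorithm 3.** For each level $\omega=eB(1-\tau)^j$, $0\le j\le\lceil(1+3\ln T)/\tau\rceil$, start from $x=v=0$ and repeat at most $2T$ times:
> 1. Query $y=x+(1-\tau)v/T$. Let $C=\{u\in\mathcal X:F(y)+g(y)^\top u\ge\omega\}$. If $C$ is empty, abandon this level.
> 2. Let $v'$ minimize $V_v$ over $C$. If $V_v(v')\le R^p/T$, *accept* the step and set $x\leftarrow x+v'/T$.
> 3. Set $v\leftarrow v'$. After $T$ accepted steps, record $x$ and finish this level.
>
> Return the best of $x^\circ$ and the recorded points.

Each recorded point is an average of points of $\mathcal X$, so it is feasible.

**Lemma 4.** *Let $c=(1-\tau)^2$ and $\kappa=4B\,((p-1)\tau)^{-2}\,T^{-(1+\sigma)(1+1/p)}$. An accepted step from $x$ to $x^+$ satisfies*
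$$(1+c/T)\big((1-\tau)\omega-F(x^+)\big)\le(1-\tau)\omega-F(x)+2\kappa.$$

*Proof.* Write $g=g(y)$ and $\hat v=(1-\tau)v$. Let $\tilde v_i$ be the point of $[cv_i',v_i']$ nearest to $\hat v_i$.

If $\tilde v_i\ne\hat v_i$, then $v_i'<(1-\tau)v_i$ or $v_i<(1-\tau)v_i'$. In either case,
$$|\tilde v_i-\hat v_i|\le|v_i'-v_i|\qquad\text{and}\qquad|v_i'-v_i|>\tau\max\{v_i,v_i'\}.$$
The contribution of such a coordinate to $V_v(v')$ is at least
$$\tfrac{p-1}2(v_i'-v_i)^2\max\{v_i,v_i'\}^{p-2}\ge\tfrac{(p-1)\tau}2|v_i'-v_i|^p.$$
Hence $\|\tilde v-\hat v\|_p^p\le2R^p/((p-1)\tau T)$, and so $\beta(\|\tilde v-\hat v\|_p/T)^{1+\sigma}\le\kappa$. Monotonicity and Lemma 1(c) give
$$F(x^+)\ge F(x+\tilde v/T)\ge F(y)+g^\top(\tilde v-\hat v)/T-\kappa.\tag{6}$$
By (1), $F(y)-g^\top\hat v/T\ge F(x)$. Also $g^\top\tilde v\ge c\,g^\top v'\ge c(\omega-F(y))$. Therefore
$$F(x^+)\ge F(x)+c(\omega-F(y))/T-\kappa.\tag{7}$$

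We claim that $F(y)\le F(x^+)+\tau\omega+\kappa$. If $g^\top v\le\omega$, this follows from (6) and $1/T\le\tau$. Otherwise $v\ne0$, so $v\in\mathcal X$ and hence $v\in C$. Then $v'=v$ and $y\le x^+$, and the claim again holds. Substituting the claim in (7) proves the lemma. ∎

**Theorem 4.** *Algorithm 3 is deterministic, makes $O(\tau^{-1}T\log T)$ queries, and returns $\hat x$ with*
$$F(\hat x)\ge(\alpha_*-5\tau)\mathrm{OPT}-\frac8{(p-1)^2\tau^2}\cdot\frac{\beta R^{1+\sigma}}{T^{\sigma+(1+\sigma)/p}}.$$

*Proof.* The claim is trivial if $\mathrm{OPT}\le B/T^3$, and follows from Lemma 1(d) if $\mathrm{OPT}>eB$. Otherwise some level satisfies $(1-\tau)\mathrm{OPT}\le\omega\le\mathrm{OPT}$.

At this level, Lemma 1(a) places $x^*$ in every set $C$. By (2) with $a=0$, the divergences $V_v(v')$ sum to at most $V_0(x^*)<R^p$. Fewer than $T$ steps are rejected, so a point $x$ is recorded. Iterating Lemma 4 gives
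$$F(x)\ge\big(1-(1+c/T)^{-T}\big)(1-\tau)^2\,\mathrm{OPT}-2T\kappa.$$
Since $T\ln(1+c/T)\ge c-1/(2T)\ge1-5\tau/2$, we have $(1+c/T)^{-T}\le1/e+5\tau/2$. The result follows. ∎

## 7. Lower bounds for robust DR-submodular maximization.

Fix an algorithm making at most $T\ge1$ queries, and let $m\ge3$ be the odd number in $\{T+1,T+2\}$. We may assume that it queries exactly $m-1$ points $x^1,\dots,x^{m-1}$ and outputs $x^m$. In this section $C$ denotes an absolute constant, whose value may change.

### 7.1. Construction.

We begin with a smooth symmetry gap in two variables. For $k\ge20$, define $\Theta$ by $\Theta(0)=0$ and $\Theta'(s)=\min\{1,(k(1-s)-2)_+\}$. This function is concave, equals $s$ for $s\le1-3/k$, and is constant for $s\ge1-2/k$. On the cone $0\le u\le w$, put
$$r=\Big(u-\frac{w+1}k\Big)_+,\qquad Q=(1-r)e^{r-w},\qquad f(u,w)=\Theta(1-Q).$$

**Lemma 5.** *The function $f$ takes values in $[0,1]$. Its gradient is bounded by $C$ and is $Ck$-Lipschitz. The map $(u,s)\mapsto f(u,u+s)$ is monotone and DR-submodular on $\mathbb R_+^2$. Moreover:*

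*(a) $f(u,w)=\Theta(1-e^{-w})$ if $u-w/k<1/k$;*

*(b) $f(w,w)\ge1-3/k$ if $w\ge1-1/k$.*

The proof is in Appendix B. We use two choices of parameters:
$$\text{(I)}\quad k=\lceil20/\alpha\rceil,\ \ K=km;\qquad\qquad\text{(II)}\quad k=\lceil100\sqrt m\rceil,\ \ K=2.$$
In both, let $\delta=1/(km)$ and $d=12m^4k^5K^2$.

Draw $S_0,S_1,\dots,S_m\subseteq[d]$ with all memberships independent. Each index belongs to $S_0$ with probability $1/k$, and to each other set with probability $1/K$. Let $E$ be the set of indices lying in more than $m/K$ of $S_1,\dots,S_m$. Define
$$b=\mathbb P(j\in E),\qquad a=\mathbb P(j\in E\mid j\in S_1).$$

Under (I), $E=S_1\cup\dots\cup S_m$, so $a=1$ and $b\le1/k$. Under (II), $E$ is determined by majority, so $b=1/2$ and
$$2a=1+\binom{m-1}{(m-1)/2}2^{1-m}\ge1+\frac1{\sqrt{2m}}.$$
In this case $b/a\le1-1/(2\sqrt m)$. In both cases $b\le1/2\le a$.

For $i\in[m]$, define the linear forms
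$$w_i(x)=\frac{kK}{ad}\sum_{j\in S_i}x_j,\qquad u_i(x)=\frac{kK}{ad}\sum_{j\in S_i\cap S_0}x_j,\qquad\bar w(x)=\frac k{ad}\sum_{j=1}^dx_j.$$
Take $\Omega=[0,1]^d$ and $\mathcal X=\{x\in\Omega:\bar w(x)\le b/a+\delta\}$. This set is not random, and its $\ell_p$ radius is at most $R=(d/k)^{1/p}$.

Let $f_i(x)=f(u_i(x),w_i(x))$ and $\rho=1+1/\ln m$. With $\Delta_m$ the probability simplex, the objective is
$$F(x)=\min_{\zeta\in\Delta_m}\Big\{\sum_{i=1}^m\zeta_i\big(f_i(x)+3i\delta\big)+\frac\delta2\|\zeta\|_\rho^2\Big\}.\tag{8}$$
By Lemma 5, $F$ is robust DR-submodular and $0\le F\le2$. The minimizer $\zeta(x)$ is unique, so $F$ is differentiable with $\nabla F=\sum_i\zeta_i(x)\nabla f_i$.

**Lemma 6.** *Suppose $|S_i|\le2d/K$ for all $i\in[m]$, and let $G=k^{1/q}K^{1/p}$. Then the instance belongs to $\mathcal F(p,\sigma,\beta,R)$ with*
$$\beta R^{1+\sigma}=C\,G^{1+\sigma}(km\ln m)^\sigma.$$

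*Proof.* Both $\nabla u_i$ and $\nabla w_i$ have $\ell_q$ norm at most $(2kK/d)(2d/K)^{1/q}\le4G/R$. Thus $\|\nabla f_i\|_q\le CG/R$, and $\nabla f_i$ is $Ck(G/R)^2$-Lipschitz from $\ell_p$ to $\ell_q$.

Since $\|\cdot\|_1\le e\|\cdot\|_\rho$ on $\mathbb R^m$, the regularizer in (8) is $\delta/(e^2\ln m)$-strongly convex in $\ell_1$. Consequently,
$$\|\zeta(x)-\zeta(y)\|_1\le e^2km\ln m\cdot\max_i|f_i(x)-f_i(y)|.$$
We obtain $\|\nabla F\|_q\le CG/R$ and
$$\|\nabla F(x)-\nabla F(y)\|_q\le C\min\big\{G/R,\ km\ln m\,(G/R)^2\|x-y\|_p\big\}.$$
Now apply $\min\{s,t\}\le s^{1-\sigma}t^\sigma$. ∎

### 7.2. Query bounds.

**Lemma 7.** *There is a choice of the sets with $|S_i|\le2d/K$ for all $i\in[m]$ such that*
$$\mathrm{OPT}\ge1-3/k,\qquad\mathbb EF(x^m)\le1-e^{-b/a}+6/k.$$

*Proof.* Define $F_t$ as in (8), but with $\zeta$ supported on $[t]$ and with $f_i$ replaced by $\Theta(1-e^{-w_i})$. Then $F_t$ depends only on $S_1,\dots,S_t$. Consider the simulated run in which query $t$ is answered using $F_t$. In this run, $x^t$ is independent of $(S_0,S_t,\dots,S_m)$.

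Let $x^\dagger$ be the indicator vector of $S_0\cap E$. Call an outcome *good* if each of the following is less than $\delta$ in absolute value:

1. $u_i(x^t)-w_i(x^t)/k$, for $i,t\in[m]$;
2. $w_i(x^t)-\bar w(x^t)$, for $1\le t\le i\le m$;
3. $w_i(x^\dagger)-1$ and $w_i(\mathbf 1)-k/a$, for $i\in[m]$, and $\bar w(x^\dagger)-b/a$.

There are at most $3m^2$ such quantities. Condition on $(x^t,S_i)$ in item 1 and on $x^t$ in item 2. Each quantity is then a centered sum of $d$ independent terms, with variance at most $4k^2K^2/d$. By Chebyshev's inequality, the probability of an outcome that is not good is at most $12m^2k^2K^2/(d\delta^2)=1/k$.

Consider a good outcome. By item 1 and Lemma 5(a), every $f_i$ equals $\Theta(1-e^{-w_i})$ near $x^t$. This expression is $1$-Lipschitz in $w_i$, so item 2 gives
$$f_i(x^t)+3i\delta>f_t(x^t)+3t\delta+\delta\qquad(i>t).$$
On $\Delta_m$, the partial derivatives of the regularizer lie in $[0,\delta]$. Optimality in (8) therefore forces $\zeta_i(x^t)=0$ for $i>t$. Hence $F$ and $F_t$ have the same value and gradient at $x^t$. By induction, the simulated run is the true run on $F$. Its output satisfies
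$$F(x^m)\le f_m(x^m)+3m\delta+\delta/2\le1-e^{-b/a-2\delta}+3/k+\delta/2\le1-e^{-b/a}+4/k.$$

Item 3 gives $|S_i|\le2d/K$ and $x^\dagger\in\mathcal X$. Since $u_i(x^\dagger)=w_i(x^\dagger)\ge1-\delta$, Lemma 5(b) gives $F(x^\dagger)\ge1-3/k$.

By averaging, we can fix the sets so that the outcome is good with probability at least $1-1/k$ over the algorithm's randomness. Item 3 depends only on the sets, so it holds for this choice. The remaining outcomes add at most $2/k$ to $\mathbb EF(x^m)$. ∎

**Theorem 5.** *Let $p,\sigma,\alpha,\nu$ be as in Theorem 1, with no case excluded, and let $\beta,R>0$. For every randomized algorithm making at most $T$ queries, there is a robust DR-submodular instance in $\mathcal F(p,\sigma,\beta,R)$, of dimension polynomial in $T$, on which*
$$\mathbb EF(\hat x)\le\alpha\,\mathrm{OPT}-c_\alpha\,\frac{\beta R^{1+\sigma}}{T^{\sigma+(1+\sigma)/\nu}\,\ln^\sigma(T+2)}.$$
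*The constant $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* The statement is invariant under rescaling $x$ and $F$, so we may use the values of $\beta$ and $R$ from Lemma 6. By Lemma 7, the deficit $\alpha\,\mathrm{OPT}-\mathbb EF(\hat x)$ is at least
$$\alpha-1+e^{-b/a}-9/k.$$

Under (I), this is at least $\alpha-10/k\ge\alpha/2$, while $\beta R^{1+\sigma}=O_\alpha(m^{\sigma+(1+\sigma)/p}\ln^\sigma m)$. This proves the bound with $p$ in place of $\nu$, for every $\alpha$.

Under (II) with $\alpha=\alpha_*$, the deficit is at least
$$\frac1{2e\sqrt m}-\frac9{100\sqrt m}\ge\frac1{11\sqrt m},$$
while $\beta R^{1+\sigma}=O(m^{3\sigma/2+(1+\sigma)/(2q)}\ln^\sigma m)$. Since
$$\frac12+\frac{3\sigma}2+\frac{1+\sigma}{2q}=\sigma+(1+\sigma)\frac{2p-1}{2p},$$
this proves the bound with $2p/(2p-1)$ in place of $\nu$. For $\alpha=\alpha_*$, the stronger of the two bounds gives $\nu=\hat p$. ∎

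*Proof of Theorem 1.* The lower bounds follow from Theorem 5.

For $p\ge2$, and in the excluded case, the upper bound is Corollary 1. For $1<p<2$ and $\alpha<\alpha_*$, use Theorem 4 with $\tau=(\alpha_*-\alpha)/5$. For $1<p<2$, $\alpha=\alpha_*$ and $\sigma=0$, use Theorem 3.

For $p=1$, put $p'=1+1/\ln(edT)$. Then $\|x\|_{p'}\le\|x\|_1\le e\|x\|_{p'}$, so the instance lies in $\mathcal F(p',\sigma,e^2\beta,R)$. Also $T^{-(1+\sigma)/p'}\le e^2T^{-(1+\sigma)}$. Apply Theorem 4 if $\alpha<\alpha_*$, and Theorem 2 with $\mu=2$ and $D=R/\sqrt{p'-1}$ if $\alpha=\alpha_*$. The powers of $1/(p'-1)$ contribute only logarithms. ∎

## Appendix A. Proofs from Section 3.

*Proof of Lemma 1.* The map $g$ is bounded on bounded sets. For $x\le y$, monotonicity and (1) give $0\le F(y)-F(x)\le g(x)^\top(y-x)$. Comparing two arbitrary points with their entrywise minimum shows that $F$ is locally Lipschitz.

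For (a), apply (1) at $y=x+(x^*-x)_+$, which lies in $\Omega$ and dominates $x^*$. For (b), the function $t\mapsto F(x+tv)$ is locally Lipschitz, and by (1) it has supergradient $g(x+tv)^\top v$.

For (c), applying (1) along the coordinate axes shows that $g=\nabla F$ at every interior point where $F$ is differentiable. By the theorems of Rademacher and Fubini, almost every pair $(x',y')\in\Omega^2$ satisfies
$$\begin{aligned}F(y')-F(x')&=\int_0^1g(x'+t(y'-x'))^\top(y'-x')\,dt\\&\ge g(x)^\top(y'-x')-\|y'-x'\|\,h\big(\max\{\|x'-x\|,\|y'-x\|\}\big).\end{aligned}$$
Let $(x',y')\to(x,y)$ through such pairs.

For (d), parts (c) and (a) give
$$F(x^\circ)\ge F(0)+g(0)^\top x^*-Rh(R)\ge\mathrm{OPT}-Rh(R).$$
This is at least $\alpha_*\mathrm{OPT}$ when $\mathrm{OPT}\ge eRh(R)$. ∎

## Appendix B. Proofs from Section 7.

*Proof of Lemma 5.* Since $(1-r)e^r\le1$, we have $Q\le1$ and $0\le f\le1$. Part (a) is the case $r=0$. In part (b), $1-3/k\le r\le w$, so $Q\le3/k$.

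The derivative of $(1-r)e^r$ vanishes at $r=0$. Hence $Q$ and $f$ are continuously differentiable. Outside $U=\{Q>2/k\}$, the gradient of $f$ is zero. Inside $U$, the inequality $r\le w$ gives $1-r\ge Q>2/k$. There the first derivatives and piecewise second derivatives of $Q$ are bounded by an absolute constant. As $\Theta'$ takes values in $[0,1]$ and is $k$-Lipschitz, the bounds on $\nabla f$ follow.

It remains to check monotonicity and DR-submodularity. Where $r=0$, we have $Q=e^{-u-s}$, whose first derivatives are negative and whose second derivatives are positive.

Where $r>0$, increasing $u$ or $s$ moves $(r,w)$ in a direction $(\gamma,1)$ with $\gamma\in[-1/k,1]$. The corresponding derivative of $Q$ is $-e^{r-w}(1-r+r\gamma)$, which is nonpositive in $U$. The second derivative in two such directions is
$$e^{r-w}\big[1-r+r(\gamma+\gamma')-(1+r)\gamma\gamma'\big].$$
The bracket is affine in each of $\gamma,\gamma'$. Its values at the corners of $[-1/k,1]^2$ are
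$$0,\qquad1+\frac1k,\qquad\Big(1+\frac1k\Big)\Big(1-r-\frac{1+r}k\Big),$$
all of which are nonnegative in $U$.

Each partial derivative of $f(u,u+s)$ has the form $\Theta'(1-Q)(-\partial Q)$. It is continuous, nonnegative, and zero outside $U$. Inside $U$, both factors are locally nonincreasing along nonnegative directions. A continuous nonnegative function of one variable that is locally nonincreasing wherever it is positive is nonincreasing. Hence the gradient is nonnegative and order-reversing, as required. ∎
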